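# The Optimal Word Length for Exactly Orthogonal Approximation of Almost Every Matrix in O(N), N ≥ 5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many digits per entry are needed to approximate a typical orthogonal matrix by a fixed-point matrix that is exactly orthogonal. Fix $N\ge5$ and a prime base $\ell$. For Haar-almost every $U\in\mathrm O(N)$, the least number of digits giving accuracy $\epsilon$ is $(\kappa+o(1))\log_\ell(1/\epsilon)$ as $\epsilon\to0$, where
$$\kappa=\frac{N(N-1)}{2r(N-r-1)}=2+O(1/N)$$
and $r$ is the Witt index of the sum of $N$ squares over $\mathbb Q_\ell$. Twice as many digits suffice asymptotically for every $U$. The exponents that Ghosh, Gorodnik and Nevo obtained from the automorphic spectrum grow linearly in $N$. Our proof counts close pairs of rational points in a Cayley chart, using (i) a bound for orbital integrals that is uniform in the prime; (ii) a square condition on the determinant that defines the singular-point set of the chart. The result is unconditional, but it does not provide an efficient algorithm. We deduce upper bounds on the optimality gap of exactly feasible fixed-point solutions for smooth optimization over Stiefel manifolds with $N\ge5$.

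## 1. Introduction

For $p\le N$, write $\mathrm{St}(p,N):=\{U\in\mathbb R^{N\times p}\mid U^{\mathsf T}U=I_p\}$ for the Stiefel manifold and $\mathrm O(N):=\mathrm{St}(N,N)$ for the orthogonal group. Our starting point is optimization with orthogonality constraints.

**Problem 1.1.** Given a continuous $f:\mathbb R^{N\times p}\to\mathbb R$, minimize $f$ over $\mathrm{St}(p,N)$.

For a center point $S\in\mathrm{SO}(N)$, the Cayley transform
$$\varphi_S(U):=(I-S^{\mathsf T}U)(I+S^{\mathsf T}U)^{-1}$$
identifies the complement in $\mathrm{SO}(N)$ of the singular-point set $\{\det(I+S^{\mathsf T}U)=0\}$ with the space of skew-symmetric matrices. Kume and Yamada [1, 2] extended this chart to $\mathrm{St}(p,N)$ and relaxed Problem 1.1 to its dense domain. They justified the relaxation by noting that a computer can represent only some rational points in any case. They also compared algorithms by the feasibility error $\|I_p-U^{\mathsf T}U\|_F$ of the output.

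This leaves open how dense the points are that are both representable and exactly feasible. Such points are needed whenever orthogonality must hold exactly, for example in the Turing model [3]. For a prime base $\ell$, put
$$\mathrm{St}_b(p,N):=\mathrm{St}(p,N)\cap\ell^{-b}\mathbb Z^{N\times p},\qquad \mathrm O_b(N):=\mathrm{St}_b(N,N).$$
For $\ell=2$, these are the feasible matrices with $b$ bits after the binary point.

**Problem 1.2.** For $U\in\mathrm{St}(p,N)$, find the growth as $\epsilon\to0$ of the word length
$$b(U,\epsilon):=\min\{b\ge0\mid \operatorname{dist}(U,\mathrm{St}_b(p,N))\le\epsilon\}.$$

Throughout, $N\ge5$ and $\ell$ are fixed. Let $r\ge1$ be the largest dimension of a subspace of $\mathbb Q_\ell^N$ on which $x_1^2+\dots+x_N^2$ vanishes, and set
$$d:=\frac{N(N-1)}2,\qquad a:=r(N-r-1),\qquad \kappa:=\frac da. \tag{1}$$

**Remark 1.3.**

(a) (Rounding in Cayley coordinates). Rounding $V=\varphi_I(U)$ to a skew-symmetric matrix with denominator $t\approx1/\epsilon$ gives an exactly orthogonal rational matrix; see also [4]. The resulting denominator bound $\det(tI+tV)$ has order $\epsilon^{-N}$, and the denominator need not be a power of $\ell$.

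(b) (The counting bound). The set $\mathrm O_b(N)$ has $\ell^{ab+o(b)}$ elements (Fact A.1), and $\dim\mathrm O(N)=d$. Hence almost every $U$ needs at least $(\kappa-o(1))\log_\ell(1/\epsilon)$ digits.

(c) (The value of $\kappa$). For odd $\ell$ we have $N-2r\le2$. For $\ell=2$, the number $N-2r\le4$ is the distance from $N$ to $8\mathbb Z$. Whenever $N-2r\le2$,
$$\kappa=\frac{2N}{N-1}\quad(N\text{ odd}),\qquad \kappa=\frac{2(N-1)}{N-2}\quad(N\text{ even}).$$

For $p=N$, Problem 1.2 asks for the Diophantine exponent of $\mathrm{SO}_N(\mathbb Z[1/\ell])$. The best published bounds known to us are due to Ghosh, Gorodnik and Nevo [5, §2.2]. For $\ell\equiv1\pmod4$ and odd $N$, they show that $(N+o(1))\log_\ell(1/\epsilon)$ digits suffice for almost every $U$, and twice as many for every $U$. Their bounds for even $N$ have the same order. Their method reaches the counting bound when the automorphic spectrum is tempered, which fails for these groups.

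The counting bound is known to be attained for $\mathrm{PU}(2)\cong\mathrm{SO}(3)$ [6, 7] and for $\mathrm{PU}(3)$ [8]. Dalal, Evra and Parzanchevski [9] treat unitary groups in dimensions 4 and 8; the first case is locally isomorphic to $\mathrm{SO}(6)$ modulo its center. These results use the Ramanujan bounds or the endoscopic classification. Related problems are studied for $\mathrm{SL}_n$ in [10] and for spheres in [11].

In this paper we prove that the counting bound is attained on $\mathrm O(N)$ for every $N\ge5$ and every prime $\ell$. Theorem 3.1 states that
$$b(U,\epsilon)=(\kappa+o(1))\log_\ell(1/\epsilon)\quad\text{for almost every }U\in\mathrm O(N),$$
and that the worst-case exponent lies between $\kappa$ and $2\kappa$. The same holds on $\mathrm{St}(N-1,N)$. For smaller $p$ we obtain the upper bounds only (Corollary 3.2). Corollary 3.3 gives the consequences for Problem 1.1.

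The main step is Theorem 2.7: at the critical distance $\ell^{-b/\kappa}$, a point of $\mathrm O_b(N)$ has on average only $\ell^{o(b)}$ neighbors. Passing from such a count to an optimal covering is an idea of Sarnak and Xue [12], developed in [7, 13]. Our contribution is the count. We view each close pair in the Cayley chart centered at one of its points and sort the pairs by conjugacy class. No classification of automorphic representations is used.

**Notation.** Distances are measured in the spectral norm $\|\cdot\|_2$, and $\nu$ is the Haar probability measure. Let $G$ be the algebraic group $\mathrm{SO}_N$ over $\mathbb Q$. Its Lie algebra $\mathfrak g$ consists of the skew-symmetric matrices and carries the bilinear form $\frac12\operatorname{Tr}(X^{\mathsf T}X')$. Put
$$\Gamma:=G(\mathbb Z[1/\ell]),\quad \Gamma_b:=\mathrm O_b(N)\cap\mathrm{SO}(N),\quad q:=\ell^b,\quad Q:=q^2,\quad \epsilon_b:=q^{-1/\kappa}.$$
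For a prime $v$, the absolute value $|\cdot|_v$ is extended to $\overline{\mathbb Q}_v$, and $\|y\|_v:=\max_{i,j}|y_{ij}|_v$. For $y\in G(\overline{\mathbb Q}_v)$, let $\Theta_v(y)\ge1$ be the largest absolute value of a minor, of any size, of $\operatorname{Ad}y$ in the standard basis of $\mathfrak g$. Let $m$ be the Haar measure on $G(\mathbb Q_\ell)$ with $m(G(\mathbb Z_\ell))=1$, and $B_b:=\{y\in G(\mathbb Q_\ell)\mid\|y\|_\ell\le q\}$. Unless stated otherwise, constants $C$ and the symbols $O(\cdot)$, $\asymp$ and $o(\cdot)$ depend only on $N$ and $\ell$.

## 2. Rational points near the center of a Cayley chart

### 2.1. Conjugacy classes and their local volumes

**Definition 2.1 (Cayley class).** A *Cayley class* is the conjugacy class $Y\subset G$, regarded as an algebraic variety, of some $\delta\in G(\mathbb Q)$ with $\det(I+\delta)\ne0$. We write $\dim Y=2h(Y)$, and $D(Y)\in\mathbb Q^\times$ for the product of the nonzero eigenvalues of $1-\operatorname{Ad}\delta$.

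The centralizer $H$ of $\delta$ is the product of $\mathrm{SO}(\ker(\delta-I))$ and one unitary group for each irreducible factor, other than $x-1$, of the characteristic polynomial. In particular, $H$ is connected. It is also the centralizer of the semisimple element $\varphi_I(\delta)\in\mathfrak g$, so it is a Levi subgroup over $\overline{\mathbb Q}$.

Let $\mathfrak h$ be the Lie algebra of $H$. The map $X\mapsto X\delta-\delta X$ identifies $\mathfrak h^\perp$ with $T_\delta Y$. Let $\omega_Y$ be the $G$-invariant top-degree form on $Y$ whose value on an orthonormal basis of $\mathfrak h^\perp$ is $\pm D(Y)^{1/2}$. It is a rational form times the square root of a rational number. It therefore defines measures $|\omega_Y|_v$ on $Y(\mathbb Q_v)$ and $|\omega_Y|_\infty$ on $Y(\mathbb R)$.

**Proposition 2.2 (Uniform bound for orbital integrals).** There is a constant $C$, depending only on $N$, such that for every Cayley class $Y$, every prime $v$ and every $R\ge1$,
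$$\int_{y\in Y(\mathbb Q_v),\ \|y\|_v\le R}\Theta_v(y)^{-1/2}\,|\omega_Y|_v\le C(1+\log R)^C.$$
In particular, $Y(\mathbb Z_v):=Y(\mathbb Q_v)\cap G(\mathbb Z_v)$ has volume at most $C$.

*Proof.* See Appendix B. ∎

**Remark 2.3 (Comparison with known bounds).** For a fixed prime, normalized orbital integrals are bounded. This is due to Harish-Chandra for regular classes and to Kottwitz for all semisimple classes, and Cluckers, Gordon and Halupczok bound the constant by a power of $v$; see the appendices of [14]. For regular classes, estimates uniform in $v$ are related to [15]. We need singular classes too, and a constant independent of $v$, because the bounds will be multiplied over many primes.

### 2.2. The number of points on one class

We weight a matrix $y$ by $W_b(y):=m(B_b\cap yB_b)$. This controls the number of ways to write $y=\gamma^{\mathsf T}\gamma'$ with $\gamma,\gamma'\in\Gamma_b$.

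**Proposition 2.4.** Uniformly over the Cayley classes $Y$ that meet $\Gamma_{2b}$,
$$\sum_{y\in Y\cap\Gamma}W_b(y)\le q^{a+o(1)}\,|D(Y)|^{1/2}.$$

*Proof.* See Appendix C. ∎

### 2.3. The number of classes near the center

Let $\delta\in\Gamma_{2b}$ satisfy $\|\delta-I\|_2\le\epsilon<1$. List its eigenvalues other than $1$, with multiplicity, as $\lambda_1^{\pm1},\dots,\lambda_s^{\pm1}$, and put
$$\xi_j:=2-\lambda_j-\lambda_j^{-1}\in(0,\epsilon^2],\qquad g_\delta(x):=\prod_{j=1}^s(x-\xi_j).$$
The matrix $2I-\delta-\delta^{\mathsf T}$ has characteristic polynomial $x^{N-2s}g_\delta(x)^2$, so $g_\delta\in\mathbb Q[x]$. At most two Cayley classes have the same $g_\delta$. For a monic polynomial $g$, let $\sigma_i(g)$ be the $i$th elementary symmetric function of its roots.

**Lemma 2.5 (Arithmetic constraints).**

(a) Every monic divisor $g\in\mathbb Q[x]$ of $g_\delta$ satisfies $Q^{\min(i,r)}\sigma_i(g)\in\mathbb Z$.

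(b) $g_\delta(4)\in\{1,2,\ell,2\ell\}\cdot\mathbb Q^{\times2}$.

(c) If $2s=N$, then $\sigma_s(g_\delta)\in g_\delta(4)\cdot\mathbb Q^{\times2}$.

*Proof.* (a) The matrix $Q\delta$ is integral, so each $Q\xi_j$ is an algebraic integer. Embed $\overline{\mathbb Q}$ in $\overline{\mathbb Q}_\ell$. The sum of the eigenspaces of $\delta$ with $|\lambda|_\ell>1$ is defined over $\mathbb Q_\ell$ and is totally isotropic. Hence at most $r$ indices $j$ have $|\xi_j|_\ell>1$, which gives (a).

(b) The determinant defining the singular-point set is $\det(I+\delta)=2^{N-2s}g_\delta(4)>0$. By Fact A.5, its valuation is even at every prime other than $2$ and $\ell$.

(c) The matrix $V=\varphi_I(\delta)$ is rational and skew-symmetric, and
$$\frac{\sigma_s(g_\delta)}{g_\delta(4)}=\frac{\det(I-\delta)}{\det(I+\delta)}=\det V=\operatorname{Pf}(V)^2.\qquad∎$$

**Proposition 2.6.** For $b\ge1$, let $\mathcal Y_b$ be the set of Cayley classes containing some $\delta\in\Gamma_{2b}$ with $\|\delta-I\|_2\le\epsilon_b$. Then
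$$\sum_{Y\in\mathcal Y_b}\epsilon_b^{\,h(Y)}=O(b).$$

*Proof.* See Appendix D. ∎

**Theorem 2.7 (Close pairs at the critical distance).** For fixed $N\ge5$ and prime $\ell$,
$$\#\{(\gamma,\gamma')\in\Gamma_b^2\mid\|\gamma-\gamma'\|_2\le\epsilon_b\}\le q^{a+o(1)}.$$

*Proof.* For such a pair, $\delta:=\gamma^{\mathsf T}\gamma'$ lies in $\Gamma_{2b}$ and $\|\delta-I\|_2\le\epsilon_b$. Given $\delta$, the pair is determined by $\gamma^{\mathsf T}=\delta\gamma'^{\mathsf T}\in B_b\cap\delta B_b$. By (A.1), there are at most $|\Gamma_0|\,W_b(\delta)$ choices.

Every eigenvalue of $\operatorname{Ad}\delta$ is within $2\epsilon_b$ of $1$. Thus the class $Y$ of $\delta$ has $|D(Y)|^{1/2}\le(2\epsilon_b)^{h(Y)}$. Now sum Proposition 2.4 over $\mathcal Y_b$ and apply Proposition 2.6. ∎

## 3. Approximation and optimization with a finite word length

### 3.1. The optimal exponent of the orthogonal group

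**Theorem 3.1 (Optimal word length).** Fix $N\ge5$ and a prime $\ell$, and let $\kappa$ be as in (1).

(a) For every $\eta>0$ there is $c>0$ such that, for all large $b$,
$$\nu\{U\in\mathrm O(N)\mid\operatorname{dist}(U,\mathrm O_b(N))>\ell^{-b(1/\kappa-\eta)}\}\le\ell^{-cb}.$$

(b) For almost every $U\in\mathrm O(N)$,
$$\lim_{\epsilon\to0}\frac{b(U,\epsilon)}{\log_\ell(1/\epsilon)}=\kappa.$$

(c) As $\epsilon\to0$,
$$\kappa-o(1)\le\max_{U\in\mathrm O(N)}\frac{b(U,\epsilon)}{\log_\ell(1/\epsilon)}\le2\kappa+o(1).$$

*Proof.* Multiplication by $\operatorname{diag}(-1,1,\dots,1)$ preserves $\mathrm O_b(N)$ and exchanges the two components. We may therefore work on $\mathrm{SO}(N)$.

(a) Let $F$ be the sum of the indicator functions of the balls of radius $\epsilon_b/2$ centered on $\Gamma_b$, and let $A_b$ be the union of these balls. Each ball has measure $\asymp\epsilon_b^d=q^{-a}$. Fact A.1(b) gives $\int F=q^{o(1)}$, and Theorem 2.7 gives $\int F^2\le q^{o(1)}$. By the Cauchy–Schwarz inequality,
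$$\nu(A_b)\ge\Big(\int F\Big)^2\Big/\int F^2\ge\ell^{-o(b)}. \tag{2}$$

Take $\Sigma$, $\mathcal T$ and $\theta$ from Fact A.2, and $c_0\ge1$ with $\Sigma\subset\Gamma_{c_0}$. Choose $\eta'>0$ with $c_0\eta'\le\min(1/2,\kappa\eta)$. Put $k=\lfloor\eta'b\rfloor$ and $A=A_{b-c_0k}$. Every point of $\Sigma^kA$ is within $\epsilon_{b-c_0k}\le\ell^{-b(1/\kappa-\eta)}$ of $\Gamma_b$.

Let $Z$ be the complement of $\Sigma^kA$. Then $\langle\mathcal T^k1_A,1_Z\rangle=0$. Separating the constant parts of the two functions gives
$$\nu(A)\nu(Z)\le\theta^k\sqrt{\nu(A)\nu(Z)}.$$
By (2), $\nu(Z)\le\theta^{2k}\ell^{o(b)}$, which proves (a).

(b) The points within $\ell^{-b(1/\kappa+\eta)}$ of $\Gamma_b$ form a set of measure at most $\ell^{-bd\eta+o(b)}$. This bound and the bound in (a) are summable in $b$. Apply the Borel–Cantelli lemma for a sequence of values $\eta\to0$. For almost every $U$ we get $\operatorname{dist}(U,\Gamma_b)=\ell^{-b(1/\kappa+o(1))}$, with $o(1)$ depending on $U$. This gives (b).

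(c) The lower bound follows from (b). For large $b$, part (a) shows that the set $A'$ of points within $\ell^{-b(1/\kappa-\eta)}$ of $\Gamma_b$ has measure greater than $1/2$. For any $U$, the sets $A'$ and $UA'^{-1}$ then intersect, so $U$ is a product of two points of $A'$. Hence $\operatorname{dist}(U,\Gamma_{2b})\le2\ell^{-b(1/\kappa-\eta)}$ for every $U$. ∎

### 3.2. Consequences for optimization over the Stiefel manifold

**Corollary 3.2.** Let $N\ge5$ and $p\le N$. Then $\limsup_{\epsilon\to0}b(U,\epsilon)/\log_\ell(1/\epsilon)$ is at most $\kappa$ for almost every $U\in\mathrm{St}(p,N)$, and at most $2\kappa$ for every $U$. If $p\ge N-1$, the limit exists and equals $\kappa$ almost everywhere.

*Proof.* Keeping the first $p$ columns maps $\mathrm O_b(N)$ into $\mathrm{St}_b(p,N)$. It does not increase distances, and it sends $\nu$ to the invariant probability measure. This gives the upper bounds.

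For $p=N-1$, the map is a diffeomorphism from $\mathrm{SO}(N)$ onto $\mathrm{St}(N-1,N)$. Suppose that the first $N-1$ columns lie in $q^{-1}\mathbb Z^N$. The entries of the last column are cofactors, hence rational. Their squares lie in $q^{-2}\mathbb Z$ because the rows have unit length, so the entries lie in $q^{-1}\mathbb Z$. Thus $\Gamma_b$ corresponds exactly to $\mathrm{St}_b(N-1,N)$. ∎

Define the optimality gap at word length $b$ by
$$\operatorname{gap}_b(f):=\min f(\mathrm{St}_b(p,N))-\min f(\mathrm{St}(p,N)).$$

**Corollary 3.3 (The cost of exact feasibility).** Let $N\ge5$, and let $f:\mathbb R^{N\times p}\to\mathbb R$ have a Lipschitz continuous gradient. The following hold as $b\to\infty$, with $o(1)$ depending also on $f$ and $S$.

(a) $\operatorname{gap}_b(f)\le\ell^{-b(1/\kappa-o(1))}$.

(b) For almost every $S\in\mathrm O(N)$, $\operatorname{gap}_b(f(S^{\mathsf T}\cdot))\le\ell^{-b(2/\kappa-o(1))}$. This exponent is exact for $p=N$ and $f(U)=\frac12\|U-I\|_F^2$.

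*Proof.* Let $U^\star$ be a minimizer. The first-order optimality condition gives $\nabla f(U^\star)=U^\star\Lambda$ with $\Lambda$ symmetric. If $U^\star+X$ is feasible, then $U^{\star\mathsf T}X+X^{\mathsf T}U^\star=-X^{\mathsf T}X$. With $L$ the Lipschitz constant,
$$f(U^\star+X)-f(U^\star)\le-\tfrac12\operatorname{Tr}(\Lambda X^{\mathsf T}X)+\tfrac L2\|X\|_F^2\le\tfrac12(\|\Lambda\|_2+L)\|X\|_F^2.$$
For (a), apply Corollary 3.2 to $U^\star$. For (b), apply it to the uniformly distributed minimizer $SU^\star$. In the last case, the gap is half the squared Frobenius distance from $S$ to $\mathrm O_b(N)$, so Theorem 3.1(b) gives the exact exponent. ∎

**Remark 3.4.**

(a) (Comparison with entrywise rounding). Rounding a minimizer entrywise changes $f$ by $O(\ell^{-b})$ and in general destroys feasibility. Since $2/\kappa=1-O(1/N)$, in the setting of Corollary 3.3(b) exact feasibility loses only a fraction $O(1/N)$ of these digits.

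(b) (Relation to the Cayley parametrization). The domains of the charts in [1] are open. If a minimizer lies outside the singular-point set, its approximants lie in the chart for large $b$. They then give solutions of the relaxed problem of [1] whose images on $\mathrm{St}(p,N)$ can be stored without error.

## 4. Conclusion

For every $N\ge5$ and every prime base, exactly orthogonal fixed-point matrices approximate almost every orthogonal matrix with the best exponent that their number allows. The estimates are asymptotic for fixed $N$. We have not determined the worst-case exponent within $[\kappa,2\kappa]$, the exact exponents for $p\le N-2$, or whether an optimal approximant can be found efficiently.

## References

[1] K. Kume, I. Yamada. Generalized left-localized Cayley parametrization for optimization with orthogonality constraints. *Optimization* (2022). arXiv:2312.01014.

[2] K. Kume, I. Yamada. Adaptive localized Cayley parametrization for optimization over Stiefel manifold. arXiv:2305.17901.

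[3] A. Del Pia. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386.

[4] E. Schmutz. Rational points on the unit sphere. *Cent. Eur. J. Math.* 6 (2008).

[5] A. Ghosh, A. Gorodnik, A. Nevo. Diophantine approximation and automorphic spectrum. *Int. Math. Res. Not.* (2013). arXiv:1007.0593.

[6] A. Lubotzky, R. Phillips, P. Sarnak. Hecke operators and distributing points on the sphere I, II. *Comm. Pure Appl. Math.* 39 (1986), 40 (1987).

[7] O. Parzanchevski, P. Sarnak. Super-golden-gates for PU(2). *Adv. Math.* 327 (2018).

[8] S. Evra, O. Parzanchevski. Ramanujan complexes and golden gates in PU(3). *Geom. Funct. Anal.* 32 (2022).

[9] R. Dalal, S. Evra, O. Parzanchevski. Optimal expansion in unitary groups I: Golden adelic groups and cutoff. arXiv:2509.09047, and its companion paper.

[10] S. Jana, A. Kamber. Optimal Diophantine exponents for SL(n). *Adv. Math.* 443 (2024).

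[11] N. T. Sardari. Optimal strong approximation for quadratic forms. *Duke Math. J.* 168 (2019).

[12] P. Sarnak, X. Xue. Bounds for multiplicities of automorphic representations. *Duke Math. J.* 64 (1991).

[13] K. Golubev, A. Kamber. On Sarnak's density conjecture and its applications. *Forum Math. Sigma* 11 (2023).

[14] S. W. Shin, N. Templier. Sato–Tate theorem for families and low-lying zeros of automorphic L-functions. With appendices by R. Kottwitz and by R. Cluckers, J. Gordon and I. Halupczok. *Invent. Math.* 203 (2016).

[15] R. Cluckers, I. Glazer, Y. Hendel. A number theoretic characterization of E-smooth and (FRS) morphisms. *Algebra Number Theory* 17 (2023).

[16] V. Platonov, A. Rapinchuk. *Algebraic Groups and Number Theory.* Academic Press, 1994.

[17] J.-L. Waldspurger. La formule de Plancherel pour les groupes p-adiques (d'après Harish-Chandra). *J. Inst. Math. Jussieu* 2 (2003).

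[18] M. Cowling, U. Haagerup, R. Howe. Almost L² matrix coefficients. *J. Reine Angew. Math.* 387 (1988).

[19] Y. Benoist, N. de Saxcé. A spectral gap theorem in simple Lie groups. *Invent. Math.* 205 (2016).

[20] A. Weil. *Adeles and Algebraic Groups.* Birkhäuser, 1982.

[21] R. Kottwitz. Stable trace formula: elliptic singular terms. *Math. Ann.* 275 (1986).

[22] H. Zassenhaus. On the spinor norm. *Arch. Math.* 13 (1962).

[23] O. T. O'Meara. *Introduction to Quadratic Forms.* Springer, 1963.

[24] J. Oesterlé. Réduction modulo $p^n$ des sous-ensembles analytiques fermés de $\mathbb Z_p^N$. *Invent. Math.* 66 (1982).

[25] S. Gindikin, F. Karpelevich. Plancherel measure for symmetric Riemannian spaces of non-positive curvature. *Dokl. Akad. Nauk SSSR* 145 (1962).

## Appendix A. Basic facts on orthogonal groups over local and global fields

**Fact A.1 (The $\ell$-adic group).**

(a) The group $\Gamma$ is a finitely generated cocompact lattice in $G(\mathbb Q_\ell)$. By strong approximation for the spin group, it is dense in $\mathrm{SO}(N)$ [16, Chs. 5, 7].

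(b) $m(B_b)=q^{a+o(1)}$ and $|\Gamma_b|=q^{a+o(1)}$.

(c) If $\psi\in L^2(G(\mathbb Q_\ell))$ is left $G(\mathbb Z_\ell)$-invariant, then
$$|\langle\psi(y^{-1}\cdot),\psi\rangle|\le C\|\psi\|^2\,\Theta_\ell(y)^{-1/2}(1+\log\|y\|_\ell)^C.$$

For (b), a Cartan double coset with elementary divisors $\ell^{\pm n_1},\dots,\ell^{\pm n_r}$, where $n_1\ge\dots\ge n_r\ge0$, has volume $\asymp\ell^{\sum_i(N-2i)n_i}$ [17, §I.1]. Since $\sum_{i\le r}(N-2i)=a$, this gives $m(B_b)$. Each coset $yG(\mathbb Z_\ell)$ contains at most $|\Gamma_0|$ points of $\Gamma$, so
$$|\Gamma\cap\Omega|\le|\Gamma_0|\,m(\Omega)\quad\text{for every right }G(\mathbb Z_\ell)\text{-invariant }\Omega. \tag{A.1}$$
Conversely, cocompactness gives a compact set $\mathcal C$ and a constant $c$ with $B_b\subset\Gamma_{b+c}\,\mathcal C$ for all $b$.

Part (c) combines the bound for tempered matrix coefficients by Harish-Chandra's function $\Xi$ [18, Theorem 2] with the estimate for $\Xi$ in [17, Lemme II.1.1]. On the double coset above, $\Theta_\ell\asymp\ell^{\sum_i(N-2i)n_i}$.

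**Fact A.2 (Spectral gap [19]).** Let $\Sigma$ be a finite symmetric set of algebraic elements, containing the identity, that generates a dense subgroup of a connected compact simple Lie group. Then $\mathcal T\psi:=|\Sigma|^{-1}\sum_{\gamma\in\Sigma}\psi(\gamma^{-1}\cdot)$ has norm $\theta<1$ on the $L^2$ functions of mean zero. We take for $\Sigma$ a generating set of $\Gamma\subset\mathrm{SO}(N)$.

**Fact A.3 (Centralizers).** Let $H$ be the centralizer of a rational point of a Cayley class. Let $L(z)=\prod_vL_v(z)$ be the Artin $L$-function of its character group. It is a product of at most $N$ nontrivial quadratic Hecke $L$-functions of fields of degree at most $N$, one for each unitary or $\mathrm{SO}_2$ factor. It depends only on the class.

(a) The localization map on $H^1(\mathbb Q,H)$ has trivial kernel. This is the Hasse principle for quadratic and Hermitian forms [16, Ch. 6].

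(b) For a rational invariant top-degree form $\omega_H$, the Tamagawa measure $L(1)^{-1}|\omega_H|_\infty\prod_vL_v(1)|\omega_H|_v$ gives $H(\mathbb A)/H(\mathbb Q)$ volume at most $2^N$. Indeed, each factor has Tamagawa number at most $2$ [20].

(c) If the quadratic extensions involved have absolute discriminant at most $\Delta$, then $0<L(1)\le C_{N,\eta}\Delta^\eta$ for every $\eta>0$, by the convexity bound.

**Fact A.4 (Good primes [21, Proposition 7.1]).** Let $v$ be odd, and let $\delta\in G(\mathbb Z_v)$ be semisimple with connected centralizer $H$. Suppose that all nonzero eigenvalues of $1-\operatorname{Ad}\delta$ are units. Then $H$ has a reductive model over $\mathbb Z_v$ whose integral points are $H(\mathbb Q_v)\cap G(\mathbb Z_v)$. Every element of $G(\mathbb Z_v)$ conjugate to $\delta$ under $G(\overline{\mathbb Q}_v)$ is conjugate to it under $G(\mathbb Z_v)$.

**Fact A.5 (Spinor norm).** If $\det(I+\delta)\neq0$, the spinor norm of $\delta$ is the square class of $\det((I+\delta)/2)$ [22]. For odd $v$, the spinor norms of elements of $G(\mathbb Z_v)$ have even valuation [23, 92:5].

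## Appendix B. Proof of Proposition 2.2

In this appendix all constants depend only on $N$. We write $|\cdot|=|\cdot|_v$ and $h=h(Y)$, and we may assume $h\ge1$. We will express $\omega_Y$ in coordinates defined over a splitting field and then bound its integral over the $\mathbb Q_v$-points.

**(I) A degree bound.** Let $E/\mathbb Q_v$ have degree $O(1)$, with ring of integers $\mathcal O_E$. The following is a variant, for $E$-valued functions, of the classical bound of a $v$-adic volume by a degree [24].

**Lemma B.1.** Let $f_1,\dots,f_{2h}$ be quotients of polynomials of degree $O(1)$ in the entries of $y$, with coefficients in $E$. Let $\Omega\subset Y(\mathbb Q_v)$ be a measurable set on which the denominators do not vanish and $|f_i|\le R_i$, where $R_i\in|E^\times|$. Then
$$\int_\Omega|df_1\wedge\dots\wedge df_{2h}|\le CR_1\cdots R_{2h}.$$

*Proof.* After scaling, $R_i=1$. Choose a $\mathbb Z_v$-basis $(e_j)$ of $\mathcal O_E$ and write $f_i=\sum_jf_{ij}e_j$. Multiplying each denominator by its conjugates shows that the $f_{ij}$ are rational functions over $\mathbb Q_v$ of degree $O(1)$. They map $\Omega$ into $\mathbb Z_v$. Since $|e_j|\le1$,
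$$|df_1\wedge\dots\wedge df_{2h}|\le\sum_{j_1,\dots,j_{2h}}|df_{1j_1}\wedge\dots\wedge df_{2h,j_{2h}}|.$$

Consider one of these $O(1)$ terms and the map $(f_{ij_i})_i:\Omega\to\mathbb Z_v^{2h}$. The variety $Y$ is a connected component of the set cut out by orthogonality and by its characteristic and minimal polynomials. The points of a fiber at which the Jacobian is nonzero are therefore isolated solutions of $O(1)$ equations of degree $O(1)$. By Bézout's theorem there are $O(1)$ of them. The change of variables formula bounds the integral of the term by $O(1)\cdot\operatorname{vol}(\mathbb Z_v^{2h})=O(1)$. ∎

**(II) Coordinates over a splitting field.** Let $E$ be generated over $\mathbb Q_v$ by $\sqrt{-1}$ and the eigenvalues of $\delta$. A fixed matrix in $\mathrm{GL}_N(\mathbb Z[\sqrt{-1},1/2])$ conjugates $G$ to the split special orthogonal group $G'$, which is a Chevalley group scheme over $\mathbb Z$. We work in $G'$, with a Chevalley basis of its Lie algebra. This changes $\|\cdot\|_v$ and $\Theta_v$ by bounded factors only.

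Choose a diagonal $t\in Y(E)$ whose centralizer $M$ is a standard Levi subgroup. Let $P=M\mathcal N$ be the corresponding parabolic subgroup containing the standard Borel subgroup $P_0$, and let $\mathcal N^-$ be the opposite unipotent radical. Both $\mathcal N$ and $\mathcal N^-$ have dimension $h$. Let $\chi$ be the character of $P_0$ given by the product of the positive roots.

Consider the projection $Y\cong G'/M\to G'/P$. The scheme $G'/P$ is projective, so each of its $E$-points extends to an $\mathcal O_E$-point. The reduction of that point lies in a Weyl translate of the big cell. Hence every $y\in Y(E)$ can be written as
$$y=w\bar n\,(tn)\,\bar n^{-1}w^{-1},\qquad \bar n\in\mathcal N^-(\mathcal O_E),\quad n\in\mathcal N(E), \tag{B.1}$$
where $w\in G'(\mathbb Z)$ is one of finitely many Weyl representatives. Here we used that $n_0\mapsto n=t^{-1}n_0tn_0^{-1}$ is an automorphism of the variety $\mathcal N$.

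Fix $w$. Outside a null set, the entries of $\bar n$ and $n$ are rational functions of $y$ of degree $O(1)$. Indeed, $\bar n$ is obtained by Gaussian elimination from the spectral projectors of $y$, which are polynomials in $y$ of degree less than $N$. Then (B.1) gives $n$.

The invariant form on $G'/M$ is $d\bar n\wedge dn_0$ in root coordinates. The Gram determinant of the root vectors involved is, up to sign, a power of $2$ depending on $N$ and $M$. Let $\mathfrak n$ be the Lie algebra of $\mathcal N$. The map $n_0\mapsto n$ has Jacobian $J=\det(\operatorname{Ad}t^{-1}-1\mid\mathfrak n)$. The roots of $M$ are trivial on $t$, so $\chi(t)=\det(\operatorname{Ad}t\mid\mathfrak n)$ and $|D(Y)|=|\chi(t)|\,|J|^2$. Therefore
$$|\omega_Y|\asymp|\chi(t)|^{1/2}\,|d\bar n\wedge dn|. \tag{B.2}$$

**(III) Reduction to rank one.** We use the change of variables behind the Gindikin–Karpelevich formula [25]. For a simple root $\alpha$, let $\iota_\alpha:\mathrm{SL}_2\to G'$ be the root homomorphism, and put
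$$p_\alpha(z):=\iota_\alpha\begin{pmatrix}z&-1\\1&0\end{pmatrix}.$$
The roots of $\mathcal N$ form the inversion set of a Weyl group element. Take a reduced word for it, with simple roots $\alpha_1,\dots,\alpha_h$, and put $w'=p_{\alpha_1}(0)\cdots p_{\alpha_h}(0)$. Then
$$nw'=p_{\alpha_1}(z_1)\cdots p_{\alpha_h}(z_h),$$
where the $z_j$ are, up to sign, root coordinates of $n$. In particular, $dn=\pm dz_1\wedge\dots\wedge dz_h$.

Starting from $\beta_0=t$, we construct $\beta_j\in P_0(E)$ such that
$$t\,p_{\alpha_1}(z_1)\cdots p_{\alpha_j}(z_j)\in G'(\mathcal O_E)\,\beta_j. \tag{B.3}$$
Write $\alpha=\alpha_j$. In the minimal parabolic subgroup of $\alpha$ we have
$$\beta_{j-1}\,p_\alpha(z_j)=p_\alpha(\zeta_j)\,\beta',\qquad \zeta_j=\alpha(\beta_{j-1})z_j+c_j,$$
where $\beta'\in P_0(E)$ and $c_j$ depends only on $\beta_{j-1}$. The diagonal part of $\beta'$ is the reflection in $\alpha$ of that of $\beta_{j-1}$. Hence $\chi(\beta')=\chi(\beta_{j-1})\,\alpha(\beta_{j-1})^{-2}$.

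If $|\zeta_j|\le1$, then $p_\alpha(\zeta_j)$ is integral, and we set $\beta_j=\beta'$. Otherwise we use
$$\begin{pmatrix}\zeta_j&-1\\1&0\end{pmatrix}=\begin{pmatrix}1&0\\\zeta_j^{-1}&1\end{pmatrix}\begin{pmatrix}\zeta_j&-1\\0&\zeta_j^{-1}\end{pmatrix}.$$
The first factor is integral. We let $\beta_j$ be the image under $\iota_\alpha$ of the second factor, multiplied by $\beta'$. In both cases (B.3) holds, and with $R_j:=\max(1,|\zeta_j|)$,
$$|\chi(\beta_j)|^{1/2}=|\chi(\beta_{j-1})|^{1/2}\,|\alpha_j(\beta_{j-1})|^{-1}R_j. \tag{B.4}$$

On a set where the sequence of cases is fixed, $z\mapsto\zeta$ is a triangular rational map of degree $O(1)$, with Jacobian $\prod_j\alpha_j(\beta_{j-1})$. Multiplying (B.4) over $j$ gives
$$|\chi(t)|^{1/2}\,|d\bar n\wedge dn|=|\chi(\beta_h)|^{1/2}\,\frac{|d\bar n\wedge d\zeta_1\wedge\dots\wedge d\zeta_h|}{R_1\cdots R_h}.$$
The number $\chi(\beta_h)$ is a minor of $\operatorname{Ad}\beta_h$. By (B.1) and (B.3), $\beta_h\in G'(\mathcal O_E)\,y\,G'(\mathcal O_E)$. Hence $|\chi(\beta_h)|\le C\,\Theta_v(y)$, and (B.2) yields
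$$\Theta_v(y)^{-1/2}|\omega_Y|\le C\,\frac{|d\bar n\wedge d\zeta_1\wedge\dots\wedge d\zeta_h|}{R_1\cdots R_h}. \tag{B.5}$$

**(IV) Integration.** Suppose $\|y\|_v\le R$. By (B.1), the entries of $t^{\pm1}$ and $n$ have absolute value at most $(2R)^C$. The same then holds for the $z_j$, which are fixed polynomials over $\mathbb Z[1/2]$ in the entries of $n$. It holds for the entries of $\beta_j^{\pm1}$ by (B.3), and for $R_j$ by (B.4).

Since $[E:\mathbb Q_v]=O(1)$, each $R_j\in|E^\times|$ takes $O(1+\log R)$ values. Divide the domain of integration according to $w$ and $(R_1,\dots,R_h)$. On each piece the sequence of cases in (III) is fixed, the coordinates of $\bar n$ have absolute value at most $1$, and $|\zeta_j|\le R_j$. By Lemma B.1, the right side of (B.5) has integral $O(1)$ on the piece. There are $O((1+\log R)^h)$ pieces, which proves the inequality.

The last assertion is the case $R=1$, because $\Theta_v=1$ on $G(\mathbb Z_v)$. ∎

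## Appendix C. Proof of Proposition 2.4

We follow the unfolding argument used for Siegel's mass formula [20]. Fix $\delta\in Y\cap\Gamma_{2b}$.

**(I) Reduction to local integrals.** Define $F=F_\infty\prod_vF_v$ on $Y(\mathbb A)$ by $F_\infty=1$, $F_\ell=W_b$, and $F_v=1_{Y(\mathbb Z_v)}$ for $v\ne\ell$. The sum to be estimated is $\sum_{y\in Y(\mathbb Q)}F(y)$.

The function $F$ is nonnegative and invariant under conjugation by the compact open subgroup $\mathrm{SO}(N)\times\prod_vG(\mathbb Z_v)$. The image of this subgroup in $G(\mathbb A)/G(\mathbb Q)$ has positive Tamagawa volume depending only on $N$. Hence
$$\sum_{y\in Y(\mathbb Q)}F(y)\le C\int_{G(\mathbb A)/G(\mathbb Q)}\sum_{y\in Y(\mathbb Q)}F(xyx^{-1})\,dx.$$
The $G(\mathbb Q)$-orbit of a point $y_0$ with centralizer $H_0$ contributes
$$\operatorname{vol}\big(H_0(\mathbb A)/H_0(\mathbb Q)\big)\int_{G(\mathbb A)/H_0(\mathbb A)}F(xy_0x^{-1})\,dx.$$

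The first factor is at most $2^N$ by Fact A.3(b). By the product formula, the quotient measure is the restriction to the adelic orbit of
$$L(1)\,|\omega_Y|_\infty\prod_vL_v(1)^{-1}|\omega_Y|_v.$$
By Fact A.3(a), distinct rational orbits have disjoint adelic orbits. Summing over them gives
$$\sum_{y\in Y(\mathbb Q)}F(y)\le C\,L(1)\,I_\infty\prod_vL_v(1)^{-1}I_v,\qquad I_v:=\int_{Y(\mathbb Q_v)}F_v\,|\omega_Y|_v, \tag{C.1}$$
where $I_\infty$ is the volume of $Y(\mathbb R)$.

**(II) The real place.** The set $Y(\mathbb R)$ is one conjugacy class of the compact group $\mathrm{SO}(N)$. Its centralizer is, up to conjugacy, one of finitely many subgroups. Hence $I_\infty\le C|D(Y)|^{1/2}$.

**(III) The prime $\ell$.** The function $W_b$ vanishes unless $\|y\|_\ell\le Q$. By Fact A.1(b) and (c) with $\psi=1_{B_b}$, we have $W_b(y)\le q^{a+o(1)}\Theta_\ell(y)^{-1/2}$. Proposition 2.2 then gives $I_\ell\le q^{a+o(1)}$.

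**(IV) The other primes.** Let $\Delta$ be $2\ell$ times the absolute value of the discriminant of the minimal polynomial of the integer matrix $Q\delta$. Then $1\le\Delta\le(2Q)^C$.

If $v\nmid\Delta$, distinct eigenvalues of $\delta$ differ by units, so Fact A.4 applies. The lattice $\mathfrak g(\mathbb Z_v)$ is the orthogonal sum of the kernel and the image of $1-\operatorname{Ad}\delta$. Both summands are therefore unimodular, and $D(Y)$ is a unit. By Fact A.4 and the order formula for finite reductive groups,
$$I_v=v^{-2h(Y)}\frac{|G(\mathbb F_v)|}{|H(\mathbb F_v)|}=L_v(1)\big(1+O(v^{-2})\big).$$
These primes contribute $O(1)$ to (C.1).

If $v\mid\Delta$, then $L_v(1)^{-1}\le2^N$, and for $v\neq\ell$ Proposition 2.2 gives $I_v\le C$. By the divisor bound, the product of these constants over the prime divisors of $\Delta$ is $q^{o(1)}$.

Finally, the fields in Fact A.3 have bounded degree and are unramified outside $\Delta$. Their discriminants are thus at most $\Delta^C$, so $L(1)\le q^{o(1)}$. Substituting all these bounds into (C.1) completes the proof. ∎

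## Appendix D. Proof of Proposition 2.6

Write $\epsilon=\epsilon_b=Q^{-a/(N(N-1))}$. Since $a\le(N-1)^2/4$,
$$Q\epsilon^4\ge1,\qquad Q^{a/2}\epsilon^d=1. \tag{D.1}$$
If $0\le t\le r$ and $2t<N$, then $a\ge t(N-t-1)\ge t(N-1)/2$. Hence
$$Q^{t^2/2}\epsilon^{tN}=Q^{-t(a/(N-1)-t/2)}\le1. \tag{D.2}$$

Call a monic $g\in\mathbb Q[x]$ of degree $s\le N/2$ *admissible* if its roots lie in $(0,\epsilon^2]$ and $Q^{\min(i,r)}\sigma_i(g)\in\mathbb Z$ for all $i$. By Lemma 2.5(a), every monic rational divisor of $g_\delta$ is admissible.

**Lemma D.1.** For admissible polynomials of degree $s\ge1$, the following hold.

(a) The coefficient $\sigma_i$ takes $O(Q^{\min(i,r)}\epsilon^{2i})$ values.

(b) Let $1\le k\le\min(s,r)$. If $g(4)$ and $\sigma_{k+1},\dots,\sigma_s$ are prescribed, there are $O(Q^{k(k-1)/2}\epsilon^{k(k+1)-2})$ choices for $g$.

(c) Let $k=\min(s,r)$. If the square class of $g(4)$ and the values $\sigma_{k+1},\dots,\sigma_s$ are prescribed, there are $O(Q^{k^2/2}\epsilon^{k(k+1)})$ choices for $g$.

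*Proof.* (a) This follows from $0<\sigma_i\le C\epsilon^{2i}$.

(b) Put $c_i=Q^i\sigma_i\in\mathbb Z$ for $i\le k$. The prescribed data determine $\sum_{i=1}^k(-1)^i(4Q)^{k-i}c_i$, and hence $c_k$ modulo $Q$. Once $c_k$ is chosen, they determine $c_{k-1}$ modulo $Q$, and so on. In the end $c_1$ is determined exactly. For $i\ge2$, (D.1) gives $Q^{i-1}\epsilon^{2i}\ge1$, so there are $O(Q^{i-1}\epsilon^{2i})$ choices for $c_i$. Multiply these bounds over $2\le i\le k$.

(c) The integer $Q^kg(4)$ equals $cz^2$, where $c$ is a prescribed squarefree positive integer and $z$ is a positive integer. Since $(4-\epsilon^2)^s\le g(4)\le4^s$, the integer $z$ lies in an interval of length $O(Q^{k/2}\epsilon^2)$. By (D.1), $Q^{k/2}\epsilon^2\ge1$. So $g(4)$ takes $O(Q^{k/2}\epsilon^2)$ values, and (b) applies. ∎

We split $\mathcal Y_b$ according to the degree $s$ of $g_\delta$ and the multiplicities of its roots. There are $O(1)$ patterns. By Lemma 2.5(b), we may also fix the square class of $g_\delta(4)$. The class $\{I\}$ contributes $1$.

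If all roots of $g_\delta$ are simple, the real centralizer is $\mathrm U(1)^s\times\mathrm{SO}(N-2s)$, so $h(Y)=s(N-s-1)$.

**(I) Simple roots and $2s<N$.** If $s\le r$, Lemma D.1(c) bounds the contribution by $O(Q^{s^2/2}\epsilon^{sN})$. This is $O(1)$ by (D.2).

If $s>r$, then $N-2r\le4$ forces $s=r+1$ and $N\in\{2r+3,2r+4\}$. Apply Lemma D.1(a) to $\sigma_{r+1}$, and then (c). The contribution is $O(Q^{r(r+2)/2}\epsilon^{(r+1)N})$. Its exponent in $Q$ is
$$\frac{r(r+2)}2-\frac{(r+1)\,r\,(N-r-1)}{N-1},$$
which equals $0$ for $N=2r+3$ and $-r^2/(4r+6)$ for $N=2r+4$.

**(II) Simple roots and $2s=N$.** Here $s\ge3$, $h(Y)=s(s-1)$ and $d=s^2+h(Y)$. By (D.1), it suffices to show that there are $O(b\,Q^{a/2}\epsilon^{s^2})$ polynomials. Lemma 2.5(c) fixes the square class of $\sigma_s$.

Suppose first that $r<s$. The positive integer $Q^r\sigma_s=O(Q^r\epsilon^{2s})$ lies in a fixed square class, so it takes $O(Q^{r/2}\epsilon^s)$ values. Apply Lemma D.1(a) for $r<i<s$, and then (c). The number of polynomials is
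$$O\big(Q^{r/2+r(s-r-1)+r^2/2}\,\epsilon^{s+s(s-1)}\big)=O(Q^{a/2}\epsilon^{s^2}).$$

Suppose next that $r=s$. Write $Q^s\sigma_s=cw^2$ and $Q^sg_\delta(4)=cz^2$, where $c\mid2\ell$ is squarefree and $w,z$ are positive integers. Then $w\le W:=CQ^{s/2}\epsilon^s$. The integer $z$ lies in an interval of length $Z:=CQ^{s/2}\epsilon^2$, and $Z\ge Q$ by (D.1) and $s\ge3$.

Expanding $Q^sg_\delta(4)$ gives $cz^2\equiv(-1)^scw^2\pmod Q$. If $\ell^j$ exactly divides $w$, this congruence has $O(\ell^j)$ solutions $z$ modulo $Q$. There are at most $W/\ell^j$ such $w$, and $O(b)$ possible values of $j$. So there are $O(bWZ/Q)$ pairs $(w,z)$. By Lemma D.1(b) with $k=s-1$, the number of polynomials is
$$O\big(b\,Q^{s-1}\epsilon^{s+2}\cdot Q^{(s-1)(s-2)/2}\epsilon^{s(s-1)-2}\big)=O(b\,Q^{s(s-1)/2}\epsilon^{s^2}).$$
Since $a=s(s-1)$, this is the required bound.

**(III) Repeated roots.** Suppose that $g_\delta$ has $t$ simple roots and $u\ge1$ further distinct roots, of multiplicities $m_1,\dots,m_u\ge2$. Put $m_0=N-2s$.

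This cannot happen for $(N,\ell)=(5,2)$. In that case $r=1$ and $g_\delta=(x-\xi)^2$ with $\xi\in\mathbb Q$. The proof of Lemma 2.5(a) shows that $\xi$ is integral at every prime, which contradicts $0<\xi<1$.

In all other cases,
$$a\ge N(N-1)/5,\qquad\text{that is,}\qquad Q\epsilon^2\le\epsilon^{-3}. \tag{D.3}$$
For $N\ge10$ this follows from $a\ge((N-1)^2-9)/4$. For $N=5,\dots,9$ it follows from $a=4,6,9,12,16$, respectively (Remark 1.3(c)).

The real centralizer is $\mathrm U(1)^t\times\prod_{i=1}^u\mathrm U(m_i)\times\mathrm{SO}(m_0)$. Therefore $h(Y)=t(N-t-1)+h'$, where
$$h'=\sum_{1\le i<j\le u}2m_im_j+\sum_{i=1}^u\Big(\frac{m_i(m_i-1)}2+m_im_0\Big).$$

The $u$ distinct repeated roots are the roots of an admissible polynomial. By Lemma D.1(a), there are $O((Q\epsilon^2)^{u(u+1)/2})$ choices for it, and then $O(1)$ ways to assign the multiplicities. The simple roots form an admissible polynomial whose value at $4$ now has a prescribed square class. Since $t\le N/2-2\le r$, Lemma D.1(c) gives $O(Q^{t^2/2}\epsilon^{t(t+1)})$ choices for it; this also holds trivially for $t=0$. By (D.3), the contribution is
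$$O\big(Q^{t^2/2}\epsilon^{tN}\cdot\epsilon^{\,h'-3u(u+1)/2}\big). \tag{D.4}$$

If $u\ge2$, then $h'\ge4u(u-1)+u\ge3u(u+1)/2$. If $u=1$ and $(m_1,m_0)\ne(2,0)$, then $h'\ge3$. In both cases (D.4) is $O(1)$ by (D.2).

In the remaining case, $h'=1$ and $N=2t+4$ with $t\ge1$. Since $\epsilon^{-2}\le Q^{1/2}$, it suffices to show that $t(a/(N-1)-t/2)\ge1/2$. For $t=1$ we have $N=a=6$, and the left side is $7/10$. For $t\ge2$, the bound $a\ge t(t+3)$ shows that it is at least $3t^2/(4t+6)>1/2$.

Every pattern thus contributes $O(b)$, which proves the proposition. ∎
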